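# Approximate Automata Learning from a Recombinant Incomplete Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

An incomplete teacher may leave membership queries blank. The general algorithms for learning automata from such a teacher rely on constraint solvers and have only exponential bounds. We give a condition on the pattern of blanks under which approximate learning is efficient.

Let $K$ be the set of words of length $\ell$ that the teacher can label, and let the learner sample uniformly from $K$. Two words *cross* at a position if exchanging their suffixes there yields two words of $K$. Suppose that, at each position, all but an $\varepsilon/(200\ell^2)$ fraction of $K$ crosses with at least a $\sigma$ fraction of $K$. The set $K$ may be exponentially sparse and need not have a short description. We show how to predict the labels on $K$ with error at most $\varepsilon$ above that of the best $n$-state DFA.

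Our first learner runs in time polynomial in $n$, $\ell$, $1/\sigma$, $1/\varepsilon$ and the alphabet size. Its hypothesis may test whether a word is blank, but never asks for a label. Our second learner returns an ordinary circuit, with a factor $\ell^{O(\log(2/\sigma))}$ in the running time. It is polynomial for fixed $\sigma$ and quasi-polynomial for inverse-polynomial $\sigma$. Neither learner returns a DFA, and no learner with the first running time can do so unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Keywords and phrases** Finite Automata, Active Learning, Incomplete Teachers, Agnostic Learning

## 1 Introduction

Active automata learning rests on one experiment: attach the beginning of one word to the end of another, and ask for the label of the result. Angluin's $\mathtt L^\star$ algorithm [2] collects these experiments in an observation table and learns a DFA in polynomial time. Real teachers often cannot run every experiment. The iMAT framework of Moeller et al. [20] therefore lets the Teacher answer with a blank, and uses an SMT solver to complete the table.

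Blanks are expensive. Finding a minimum DFA for an incomplete Teacher is NP-hard [13, 20]. The recent algorithm of Laumen, Snel and Vaandrager [17] has a query bound of $2^{O(|\Sigma|n\log n)}$, and its authors ask whether incomplete Teachers are adequate at all. Settling for approximate prediction does not by itself help. If the Teacher knows only a very sparse random set of words, every new query comes back blank. The Learner is then left with passive learning, which is hard under cryptographic assumptions [12].

In that last example the table is almost entirely empty. This paper asks what happens when a noticeable fraction of the experiments succeed. Take two random words that the Teacher knows, cut them at the same position, and exchange their suffixes. We call the Teacher *recombinant* if, for nearly every first word, there is probability at least $\sigma$ that both new words are known too. This property ignores the labels and can be estimated by sampling. It does not require the blanks to be few, random or regular.

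We show that it suffices for approximate learning on words of a fixed length, under the uniform distribution on the known words. The main obstacle is that this distribution may have arbitrary dependencies across every cut. Treating the two sides of one cut as independent costs a factor of about $1/\sigma$, and doing so at all $\ell$ cuts costs $\sigma^{-\ell}$. Our contributions are as follows.

1. We define recombinant Teachers and show that their blanks reveal the approximate probability of prefixes, suffixes and infixes (Section 3).
2. We give a polynomial-time Learner whose hypothesis may test words for blankness (Sections 4 and 5, Theorem 11). When the Teacher's domain is an efficiently decidable precondition that the Learner is given, the hypothesis is a self-contained program.
3. We give a Learner whose hypothesis needs no access to the domain. It runs in polynomial time for fixed $\sigma$ and in quasi-polynomial time for inverse-polynomial $\sigma$ (Sections 6 and 7, Theorem 13).
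4. We show that the first Learner cannot be made to return a DFA unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Proposition 14).

Neither Learner uses a Solver or Validity queries. Both tolerate arbitrary wrong labels, since they compete with the best $n$-state DFA whether or not it is a separator.

## 2 The iMAT Framework with Sampling

Fix an alphabet $\Sigma$ with $|\Sigma|\ge2$ and a length $\ell\ge 2$. The Teacher holds disjoint languages $L_+$ and $L_-$. The *known words* are $K=(L_+\cup L_-)\cap\Sigma^\ell$, which we assume nonempty. Let $f:\Sigma^\ell\to\{1,-1,0\}$ be $1$ on $L_+$, $-1$ on $L_-$ and $0$ elsewhere. Let $P$ be the uniform distribution on $K$. As in the PAC version of $\mathtt L^\star$ [2], random tests replace queries about hypotheses.

**Membership:** Given $x\in\Sigma^\ell$, the Teacher returns $f(x)$, where $0$ stands for a blank.

**Sample:** The Teacher returns an independent word drawn from $P$.

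A *blank test* asks only whether $x\in K$. The error of $h:\Sigma^\ell\to\{\pm1\}$ is $\mathrm{err}(h)=\Pr_{x\sim P}[h(x)\ne f(x)]$. Let $\mathrm{opt}_n$ be the least error of a DFA with at most $n$ states. It is zero if such a DFA separates $L_+$ from $L_-$.

For the analysis, fix a DFA attaining $\mathrm{opt}_n$. We write $g(x)\in\{\pm1\}$ for its verdict on $x$, and $b_q(v)\in\{\pm1\}$ for its verdict on $v$ when started in state $q$.

For an interval $I=(i,j]$ of positions, $x_I$ is the corresponding infix of $x$ and $P_I$ is its distribution. For a nonnegative measure $\mu$, put $\langle\alpha,\beta\rangle_\mu=\sum_x\mu(x)\alpha(x)\beta(x)$, with norm $\|\cdot\|_\mu$. We write $\|\cdot\|_1$ for the sum of absolute values and $|c|$ for the Euclidean length of a vector. We set $\operatorname{sgn}0=1$.

## 3 Recombinant Teachers

▶ **Definition 1** (Crossing). *Let $uv,u'v'\in K$ with $|u|=|u'|=i$. These words* cross at cut $i$ *if $uv'\in K$ and $u'v\in K$. The* rate *of $x\in K$ at cut $i$ is the probability that $x$ crosses there with a word drawn from $P$.*

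▶ **Definition 2** (Recombinant). *The set $K$ is $(\sigma,\eta)$-*recombinant *if, at each cut, at most an $\eta$ fraction of $K$ has rate below $\sigma$.*

Picture the observation table at a cut, with rows and columns weighted by their probabilities under $P$. If at most a third of each row and of each column is blank, then $K$ is $(1/3,0)$-recombinant. Also, a concatenation of $(\sigma,\eta)$-recombinant sets is $(\sigma,\eta)$-recombinant, because crossing involves only the block that contains the cut. A constant rate is therefore compatible with exponentially small density.

### 3.1 Examples

A *rectangle* at cut $i$ is a set $U\cdot V$ with $U\subseteq\Sigma^i$ and $V\subseteq\Sigma^{\ell-i}$.

▶ **Lemma 3** (Covers). *Suppose that at each cut, $K$ is covered by $s$ rectangles, each of size at most $|K|/\delta$. Then $K$ is $(\delta^2(\eta/s)^3,\eta)$-recombinant for every $\eta\in(0,1)$.*

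**Proof.** Put $\sigma=\delta^2(\eta/s)^3$, and suppose that more than $\eta|K|$ words have rate below $\sigma$ at some cut. One rectangle $U\cdot V$ contains $e>\eta|K|/s$ of them. By two applications of Cauchy–Schwarz, there are at least $e^4/(|U||V|)^2$ quadruples $(u,u',v,v')$ for which $uv,uv',u'v,u'v'$ are all among these $e$ words. One of the words therefore crosses with at least $e^3/(|U||V|)^2>\sigma|K|$ words, a contradiction. ◀

The lemma applies to each of the following Teachers.

**Dense in a regular language.** Let $K$ be any $\delta$ fraction of the words of length $\ell$ accepted by an unknown $s$-state NFA. Each state supplies one rectangle.

**Dense in every block.** Let $K=K_1\cdots K_m$, where each $K_j$ is any $\delta$ fraction of the words of some fixed length. Dropping the constraint on the block that contains the cut gives a single rectangle. The overall density may be $\delta^m$.

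**Forbidden factors.** Let $K$ consist of the words with no factor in $F$, where $F\subseteq\Sigma^w$ is arbitrary and $|F|\le|\Sigma|^w/(6w)$. At a given cut, the words that avoid $F$ on each side form a rectangle. The conditional bound in the Lovász local lemma [1] says that each window is forbidden with probability at most $1/(2w)$, given that any collection of other windows is allowed. Fewer than $w$ windows straddle the cut, so we may take $s=1$ and $\delta=1/2$.

### 3.2 From Blanks to Probabilities

From here through Theorem 13, we fix $\varepsilon\in(0,1)$ and $\sigma\in(0,1]$, put
$$\eta=\frac{\varepsilon}{200\ell^2},\qquad M=\frac{16}{\sigma},$$
and assume that $K$ is $(\sigma,\eta)$-recombinant. The Learner is given $n,\ell,\sigma$ and $\varepsilon$. Unless stated otherwise, "polynomial" means polynomial in $n,\ell,|\Sigma|,1/\sigma$ and $1/\varepsilon$.

At a fixed cut, let $\deg u$ count the known words with prefix $u$, and let $\deg v$ count those with suffix $v$. Call $uv\in K$ *typical* if its rate is at least $\sigma$. A word $uv$ crosses with at most $\deg u\deg v$ words. Hence typical words satisfy
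$$\deg u\,\deg v\ge\sigma|K|,\qquad\text{that is,}\qquad P(uv)\le\sigma^{-1}P(u)P(v),\tag{1}$$
where $P(u)$ and $P(v)$ denote the marginals.

The *row walk* at this cut keeps the prefix $u$ fixed. From $uv$, it draws a partner $u'v'\sim P$. It moves to $uv'$ if the two words cross, and otherwise stays put.

▶ **Lemma 4** (Mixing). *The row walk preserves $P$. For a polynomial $T$ and a start $uv\sim P$, the expected $\|\cdot\|_1$ distance between $P(\cdot\mid u)$ and the law of the suffix after $T$ steps from $uv$ is at most $5\eta$.*

**Proof.** Let $c(v,v')$ count the prefixes $u'$ with $u'v,u'v'\in K$. On the row $\{v:uv\in K\}$, the transition matrix $W_u$ satisfies $W_u(v,v')\ge c(v,v')/|K|$, with equality off the diagonal. It is symmetric, so it preserves the uniform distribution on the row.

Consider two laws on triples $(u,v,v')$. In both, $uv\sim P$. In the *independent* law, $v'$ is uniform in the row of $u$, so a triple has probability $1/(|K|\deg u)$. In the *walk* law, $v'$ is one step from $v$, so a triple has probability at least $c(v,v')/|K|^2$. Put $\beta=\eta\sigma^2/4$, and call a triple *bad* if $c(v,v')\deg u<\beta|K|$. On all other triples, the independent law is at most $1/\beta$ times the walk law.

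Suppose a triple is bad and both $uv$ and $uv'$ are typical. By (1), $c(v,v')<\beta\deg v/\sigma$, and the triple has independent probability at most $\deg v'/(\sigma|K|^2)$. For given $v,v'$ there are at most $c(v,v')$ choices of $u$. Such triples therefore have total probability at most
$$\sum_{v,v'}\frac{\beta\deg v\,\deg v'}{\sigma^2|K|^2}=\frac\eta4 .$$
So the bad triples have independent probability at most $2\eta+\eta/4$.

Let $e_t$ be the expected entropy of $W_u^t(v,\cdot)$ for $uv\sim P$, so that $0\le e_t\le\ell\ln|\Sigma|$. Under the walk law, stationarity gives
$$\mathbb E\,\mathrm{KL}\big(W_u^t(v',\cdot)\,\big\|\,W_u^{t+1}(v,\cdot)\big)=e_{t+1}-e_t .$$
For some $t<T$ this is at most $\ell\ln|\Sigma|/T$. By Cauchy–Schwarz and Pinsker's inequality, under the independent law,
$$\mathbb E\,\|W_u^t(v',\cdot)-W_u^{t+1}(v,\cdot)\|_1\le 2\Big(2\eta+\frac\eta4\Big)+\sqrt{\frac{2\ell\ln|\Sigma|}{\beta T}} .$$
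The right side is at most $5\eta$ when $T\ge32\ell\ln|\Sigma|/(\eta^3\sigma^2)$. Averaging over $v'$ inside the norm replaces $W_u^t(v',\cdot)$ by $P(\cdot\mid u)$. Finally, the distance from the stationary distribution cannot increase between steps $t+1$ and $T$. ◀

The next lemma turns this sampler into distributions that can be evaluated exactly.

▶ **Lemma 5** (Explicit marginals). *In polynomial time the Learner can build a distribution $Q_I$ on $\Sigma^{|I|}$ for every interval $I$, such that*
$$\mathbb E\|Q_I-P_I\|_1\le 9\ell\eta.$$
*Each $Q_I$ can be sampled, and evaluated deterministically, in polynomial time with blank tests. The distribution $Q=Q_{(0,\ell]}$ is supported on $K$.*

**Proof.** Fix a left endpoint $i$, and let $N$ be the least power of two above $|\Sigma|/(\sigma\eta^2)$. Draw $x\sim P$. For each cut $j\ge i$, draw and store independent partners for $N$ row walks of length $T$.

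For words $w$ of length at most $\ell-i$, we define a weight $R(w)$. Whenever $R(w)>0$, we also define a known word $x^w$ that begins with $x_{(0,i]}w$. The empty word has weight $1$ and is assigned $x$. Given $x^w$, run the $N$ stored walks from it at cut $i+|w|$. Let $R(wa)$ be $R(w)$ times the fraction of results whose next letter is $a$, and let $x^{wa}$ be the first such result. These weights are the prefix probabilities of a distribution $R$ on $\Sigma^{\ell-i}$, which can be evaluated and sampled letter by letter.

Draw $w$ letter by letter from $R$. We claim that, over all the randomness, $x^w$ has law $P$ at every length. Given $x^w$, the $N$ results are independent and identically distributed. Given also their next letters, those with the same letter are identically distributed. Thus $x^{wa}$ has the law of a uniformly chosen result, which is $P$ because the walk preserves $P$.

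By Lemma 4, the next-letter distribution of $R$ at $w$ is within expected distance $5\eta+\sqrt{|\Sigma|/N}\le6\eta$ of that of $P$ at $x_{(0,i]}w$. Replacing these conditionals one position at a time gives
$$\mathbb E\|R-P(\cdot\mid x_{(0,i]})\|_1\le6\ell\eta .$$

Let $Q_{(i,\ell]}$ be the average of $N$ independent copies of $R$, with starting prefixes $u^1,\dots,u^N$. We compare $\frac1N\sum_sP(v\mid u^s)$ with its mean $P(v)$. Atypical words contribute at most $2\eta$ to the expected distance. By (1), the typical part has variance at most $P(v)^2/(\sigma N)$ at each $v$, so it contributes at most $1/\sqrt{\sigma N}\le\eta$. The total is $6\ell\eta+3\eta\le9\ell\eta$.

Take $Q_{(i,j]}$ to be a prefix marginal of $Q_{(i,\ell]}$. When $i=0$, every full-length word $w$ of positive weight equals $x^w\in K$. ◀

A *split constraint* is an inequality
$$Q_I(x_I)\le M\,Q_{I_1}(x_{I_1})\,Q_{I_2}(x_{I_2}),\tag{2}$$
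where $I$ is the union of adjacent intervals $I_1$ and $I_2$. Each of our Learners discards the words that violate certain split constraints. The following lemma says what then remains to be done.

▶ **Lemma 6** (Sufficient condition). *Fix at most $\ell-1$ split constraints, and let $\mu$ be the restriction of $Q$ to the words satisfying them. Suppose a random function $h$ satisfies*
$$\mathbb E|\langle f-h,g\rangle_\mu|\le\varepsilon/10\quad\text{and}\quad\mathbb E|\langle f-h,\operatorname{sgn}h\rangle_\mu|\le\varepsilon/10 .$$
*Then $\mathrm{err}(\operatorname{sgn}h)\le\mathrm{opt}_n+\varepsilon$ with probability at least $3/4$.*

**Proof.** Put $\zeta=9\ell\eta$. If $x$ violates (2), then at $x$ one of the following holds:
$$P_I>\tfrac2\sigma P_{I_1}P_{I_2},\qquad Q_I>2P_I,\qquad P_{I_1}>2Q_{I_1},\qquad P_{I_2}>2Q_{I_2}.$$
By (1), the $P$-probability $p$ of the first event satisfies $p\le\eta+p/2$. The other three have probabilities at most $\frac12\|Q_I-P_I\|_1$, $\|Q_{I_1}-P_{I_1}\|_1$ and $\|Q_{I_2}-P_{I_2}\|_1$. The expected total is at most $2\eta+\frac52\zeta\le3\zeta$. Hence
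$$\mathbb E\|\mu-P\|_1\le\zeta+3(\ell-1)\zeta\le27\ell^2\eta=0.135\,\varepsilon .$$
Since $\langle h,\operatorname{sgn}h\rangle_\mu\ge\langle h,g\rangle_\mu$, we have
$$\mathrm{err}(\operatorname{sgn}h)-\mathrm{opt}_n=\tfrac12\langle f,g-\operatorname{sgn}h\rangle_P\le\|\mu-P\|_1+\tfrac12|\langle f-h,g\rangle_\mu|+\tfrac12|\langle f-h,\operatorname{sgn}h\rangle_\mu| .$$
The right side is nonnegative and has expectation below $\varepsilon/4$. Apply Markov's inequality. ◀

In the rest of the analysis we condition on the distributions $Q_I$.

## 4 Sweep: a Learner with Blank Tests

By Lemma 6, we need a predictor whose residual $f-h$ is uncorrelated with the unknown DFA. It is easy to make a residual uncorrelated with a given short list of *features*. The work lies in finding a list that can stand in for the DFA.

### 4.1 Two Fitting Routines

Both routines are standard. The first is the boosting procedure of Trevisan, Tulsiani and Vadhan [23], with a sign test as in agnostic boosting [16]. In both, the Learner can evaluate a target $\alpha$ and $m$ features $\varphi_j$ with $|\varphi_j|\le\Lambda$, where $\Lambda\ge1$. The precision is $\tau\in(0,1)$.

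▶ **Lemma 7** (Fit). *Let $\mu$ be a samplable distribution restricted to a set that the Learner can test, and let $|\alpha|\le A$ with $A\ge1$. With $\mathrm{poly}(m,A,\Lambda,1/\tau)$ evaluations and operations, one can find $h$ with $|h|\le A$ and*
$$\mathbb E\max_{\varphi\in\{\varphi_1,\dots,\varphi_m,\operatorname{sgn}h\}}|\langle\alpha-h,\varphi\rangle_\mu|\le\tau .$$
*The function $h$ is computed from the features by a circuit of that size.*

**Proof.** Start with $h=0$, and estimate the $m+1$ correlations within $\tau/8$. If no estimate exceeds $\tau/4$ in absolute value, stop. Otherwise add $\pm\tau\varphi/(8\Lambda^2)$ to $h$, using the offending $\varphi$ and the sign of its estimate. Clip $h$ to $[-A,A]$ and repeat.

With accurate estimates, each step lowers $\|\alpha-h\|_\mu^2$ by at least $\tau^2/(64\Lambda^2)$. So at most $64A^2\Lambda^2/\tau^2$ steps occur, and we impose this as a limit. The final correlations are then at most $3\tau/8$. By Hoeffding's inequality, we can make the probability of any inaccurate estimate at most $\tau/(4A\Lambda)$. This event adds at most $\tau/2$ to the expectation. ◀

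▶ **Lemma 8** (Regress). *Let $\lambda$ be a samplable distribution, and let $r$ be an evaluable weight with $0\le r\le M$. Take inner products with respect to $r\lambda$. With $\mathrm{poly}(m,M,\Lambda,1/\tau)$ evaluations and arithmetic operations, one can find a linear combination $D$ of the features such that, for every $j$,*
$$(\mathbb E\|\alpha-D\|^2)^{1/2}\le\|\alpha\|+\tau(1+\|\alpha\|),\qquad\mathbb E|\langle\alpha-D,\varphi_j\rangle|\le\tau(1+\|\alpha\|).$$

**Proof.** Let $\Gamma$ be the Gram matrix of the features, let $y_j=\langle\alpha,\varphi_j\rangle$, and put $\kappa=\tau^2/4$. Write $D_c=\sum_jc_j\varphi_j$. The vector $c=(\Gamma+\kappa)^{-1}y$ minimizes $\|\alpha-D_c\|^2+\kappa|c|^2$. Comparing with the zero vector gives
$$\|\alpha-D_c\|\le\|\alpha\|,\qquad|\langle\alpha-D_c,\varphi_j\rangle|=\kappa|c_j|\le\tau\|\alpha\|/2.$$

Compute empirical versions $\hat\Gamma,\hat y,\hat c$ from $N$ samples of $\lambda$. Then $\hat\Gamma$ is positive semidefinite, and
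$$(\hat\Gamma+\kappa)(\hat c-c)=(\hat y-\hat\Gamma c)-(y-\Gamma c).$$
Coordinate $j$ on the right is the sampling error for the mean of $r(\alpha-D_c)\varphi_j$, whose variance is at most $M\Lambda^2\|\alpha\|^2$. Hence $\mathbb E|\hat c-c|^2\le mM\Lambda^2\|\alpha\|^2/(N\kappa^2)$.

Round $\hat c$ to multiples of $1/N$, and let $D$ be the resulting combination. For a polynomial $N$, the root mean square of $\|D-D_c\|$ is at most $\tau(1+\|\alpha\|)/(2\sqrt M\Lambda)$. Both claims follow, since $\|\varphi_j\|\le\sqrt M\Lambda$. ◀

### 4.2 The Learner

Put $\lambda_i=Q_{(0,i]}$ and $\nu_i=Q_{(i,\ell]}$, with $\nu_\ell$ concentrated on the empty word. Let $\mu$ be $Q$ restricted to the words that satisfy (2) for every split of $(0,\ell]$ into a prefix and a suffix. For $1\le i\le\ell$ and $|u|=i$ we can then write
$$\mu(uv)=r_i(uv)\,\lambda_i(u)\,\nu_i(v),\qquad 0\le r_i\le M,$$
with $r_i=0$ outside the support of $\mu$. The function $r_i$ can be evaluated with blank tests. Set
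$$B=\lceil6\sqrt M\rceil,\qquad k=\lceil(80\ell nB/\varepsilon)^2\rceil,\qquad\Lambda=kB,\qquad\tau=\frac1{8|\Sigma|k^2}.$$

The Learner is shown in Figure 1. In round $t$ it creates one function $H_{i,t}$ on prefixes of each length $i$.

> For $t=1,\dots,k$:
>
> 1. Let $\Phi_0=\{1\}$. For $i\ge1$, let $\chi_{i,t}(u)$ indicate that $|H_{i,s}(u)|\le\Lambda$ for all $s<t$, and let $\Phi_i=\{\chi_{i,t}H_{i,s}:s<t\}$.
> 2. Obtain $h_t$ by applying Fit to $f$, with measure $\mu$ and features $\Phi_\ell$. Put $\rho_\ell=f-h_t$.
> 3. For $i=\ell,\dots,1$, choose a fresh random seed and define $D_i$ and $\rho_{i-1}$ lazily, as follows. For $v\in\Sigma^{\ell-i}$, obtain $D_i(\cdot\,v)$ by applying Regress to $\rho_i(\cdot\,v)$ with measure $r_i(\cdot\,v)\lambda_i$. The features are $\Phi_i$ and all functions $u\mapsto\varphi(u_{(0,i-1]})\,[u_i=a]$ with $\varphi\in\Phi_{i-1}$ and $a\in\Sigma$. Put $\rho_{i-1}=\rho_i-D_i$.
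> 4. For each $i\ge1$, draw $v\sim\nu_i$ and put $H_{i,t}(u)=r_i(uv)D_i(uv)$.
>
> Return $\operatorname{sgn}h_t$ for a uniformly random $t$.

**Figure 1** The Sweep Learner.

Step 3 performs each regression within one column of the table. All of these regressions use conditionals of the same measure $\mu$, so the residual hardly grows from cut to cut. The factor $r_i$ in Step 4 converts orthogonality within a column into orthogonality under the fixed measure $\lambda_i$. This lets us compare rounds that examined different columns.

## 5 Correctness of Sweep

▶ **Lemma 9** (Running time). *Sweep runs in polynomial time. Its hypothesis can be evaluated in polynomial time using blank tests and no labels.*

**Proof.** Once its coefficients and suffix $v$ are stored, $H_{i,t}(u)$ depends only on $r_i(uv)$, the last letter of $u$, and the values of earlier functions on $u$ and $u_{(0,i-1]}$. Dynamic programming therefore evaluates all $k\ell$ functions on the prefixes of a word.

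To compute $D_i(\cdot\,v)$ in Step 4, we need only the regressions for the suffixes of $v$, of which there are at most $\ell$. Each evaluation of a residual uses one label.

The features are bounded by $\Lambda$, so within a round the coefficients grow by at most a polynomial factor per cut. They are rounded, and hence have polynomially many bits. Apart from the indicators $\chi$, each function is linear in earlier ones. Exact rational arithmetic thus takes polynomial time. ◀

Many nearly orthogonal functions cannot all correlate with one bounded function. We need a form of this fact that survives the truncation in Step 1.

▶ **Lemma 10** (Progress). *Take inner products with respect to a fixed distribution $\lambda$. Let $H_1,\dots,H_k$ be random functions with $\mathbb E\|H_t\|^2\le B^2$, where $B\ge1$. Let $\chi_t$ indicate that $|H_s|\le kB$ for all $s<t$, and suppose that $\mathbb E|\langle H_t,\chi_tH_s\rangle|\le k^{-2}$ for $s<t$. Then every $G$ with $|G|\le1$ satisfies*
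$$\frac1k\sum_t\mathbb E|\langle H_t,G\rangle|\le\frac{4B}{\sqrt k}.$$

**Proof.** Define
$$E_1=G,\qquad c_t=\frac{\langle H_t,\chi_tE_t\rangle}{1+\|H_t\|^2},\qquad E_{t+1}=E_t-c_tH_t .$$
Since $\chi_{t+1}\le\chi_t$,
$$\|\chi_{t+1}E_{t+1}\|^2\le\|\chi_tE_{t+1}\|^2\le\|\chi_tE_t\|^2-c_t^2(1+\|H_t\|^2).$$
Thus $\sum_tc_t^2(1+\|H_t\|^2)\le1$, and in particular $|c_t|\le1$. Now expand
$$\langle H_t,G\rangle=c_t(1+\|H_t\|^2)+\sum_{s<t}c_s\langle H_t,\chi_tH_s\rangle+\langle H_t,(1-\chi_t)G\rangle .$$
Take absolute values and expectations, and sum over $t$. By Cauchy–Schwarz, the first terms contribute at most $\sqrt{k(1+B^2)}$. The second terms contribute at most $1$. By Markov's inequality, $\mathbb E\,\lambda(\chi_t=0)\le1/k$, so the third terms contribute at most $B\sqrt k$. The total is at most $4B\sqrt k$. ◀

▶ **Theorem 11** (Learning with blank tests). *Let $K$ be $(\sigma,\varepsilon/(200\ell^2))$-recombinant. Using Membership and Sample queries, Sweep runs in time $\mathrm{poly}(n,\ell,|\Sigma|,1/\sigma,1/\varepsilon)$. With probability at least $3/4$, its hypothesis has error at most $\mathrm{opt}_n+\varepsilon$. The hypothesis is deterministic, runs within the same time bound, and makes only blank tests.*

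**Proof.** Lemma 9 gives the time bounds. For the error, fix a round $t$.

*The residuals stay small.* For any $\rho$, the quantity $\|\rho\|_\mu^2$ is the average over $v\sim\nu_i$ of the squared norm of $\rho(\cdot\,v)$ under $r_i(\cdot\,v)\lambda_i$. Put $N_i=(\mathbb E\|\rho_i\|_\mu^2)^{1/2}$. Lemma 8 and Minkowski's inequality give $1+N_{i-1}\le(1+\tau)(1+N_i)$. Since $N_\ell\le2$ and $\tau\le1/(4\ell)$, every $N_i$ is at most $3$. Therefore
$$\mathbb E\|H_{i,t}\|_{\lambda_i}^2\le M\,\mathbb E\|D_i\|_\mu^2\le36M\le B^2.\tag{3}$$

*New functions are nearly orthogonal to old ones.* For a function $\varphi$ on $\Sigma^i$, put
$$[\rho,\varphi]_i=\sum_v\Big|\sum_u\mu(uv)\rho(uv)\varphi(u)\Big| .$$
By Lemma 8, $\mathbb E[\rho_{i-1},\varphi]_i\le4\tau$ for every feature $\varphi$ used in the regression at cut $i$. Summing over the last letter gives
$$\mathbb E[\rho_{i-1},\varphi]_{i-1}\le4|\Sigma|\tau\qquad(\varphi\in\Phi_{i-1}).\tag{4}$$
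At the final cut, Lemma 7 gives $\mathbb E[\rho_\ell,\varphi]_\ell\le\tau$ for $\varphi\in\Phi_\ell$. So both $\rho_i$ and $\rho_{i-1}$ are nearly orthogonal to each $\varphi\in\Phi_i$, and
$$\mathbb E|\langle H_{i,t},\varphi\rangle_{\lambda_i}|=\mathbb E[D_i,\varphi]_i\le\mathbb E[\rho_i,\varphi]_i+\mathbb E[\rho_{i-1},\varphi]_i\le8|\Sigma|\tau=k^{-2}.\tag{5}$$

*The residual is uncorrelated with the DFA.* We have $f-h_t=\rho_0+\sum_iD_i$. By (4) for the constant feature, $\mathbb E|\langle\rho_0,g\rangle_\mu|\le4|\Sigma|\tau$.

Let $G_q(u)$ indicate that $u$ leads from the start state to $q$. Then $g(uv)=\sum_qG_q(u)b_q(v)$, so
$$\langle D_i,g\rangle_\mu=\mathop{\mathbb E}_{v\sim\nu_i}\sum_qb_q(v)\,\big\langle r_i(\cdot\,v)D_i(\cdot\,v),G_q\big\rangle_{\lambda_i}.$$
Hence $\mathbb E|\langle D_i,g\rangle_\mu|\le\sum_q\mathbb E|\langle H_{i,t},G_q\rangle_{\lambda_i}|$. By (3) and (5), Lemma 10 applies at every cut. It yields
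$$\frac1k\sum_t\mathbb E|\langle f-h_t,g\rangle_\mu|\le4|\Sigma|\tau+\frac{4\ell nB}{\sqrt k}\le\frac\varepsilon{10}.$$
Fit also ensures that $\mathbb E|\langle f-h_t,\operatorname{sgn}h_t\rangle_\mu|\le\tau\le\varepsilon/10$. Lemma 6 completes the proof. ◀

## 6 Split: Removing the Blank Tests

Blank tests are harmless when $K$ is a given precondition. When the only way to discover a blank is to run the system under study, we want a hypothesis that makes no queries. The features can then no longer contain the factors $r_i$.

Our second Learner keeps these factors in the training targets. The targets then grow by a factor of $2M$ each time an interval is cut, so we arrange the cuts in a shallow tree.

Take a balanced binary tree of intervals with root $(0,\ell]$, single positions as leaves, and depth $d=\lceil\log_2\ell\rceil$. Write $I_1,I_2$ for the left and right children of $I$. At a leaf, every letter is *good*. At an internal node, $u_1u_2$ is good if $u_1$ and $u_2$ are good and (2) holds. Let $\mu_I$ be $Q_I$ restricted to good words. Then
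$$\mu_I(u_1u_2)=r_I(u_1u_2)\,\mu_{I_1}(u_1)\,\mu_{I_2}(u_2),\qquad0\le r_I\le M,\tag{6}$$
with $r_I=0$ outside the support of $\mu_I$. The root measure $\mu$ is $Q$ restricted by $\ell-1$ split constraints. Set
$$A=(2M)^d,\qquad k=\lceil(60\ell nA/\varepsilon)^2\rceil,\qquad\tau=\frac{\varepsilon}{80\ell n(k+|\Sigma|)}.$$

> Give each node $I$ an empty list $\Psi_I$. For $t=1,\dots,k$:
>
> 1. Give the root the target $\alpha=f$, and process the nodes from the top down.
>
>    a. At node $I$, obtain $h_I$ by applying Fit to $\alpha_I$, with measure $\mu_I$ and bound $(2M)^{\operatorname{depth}(I)}$. At an internal node, the features are $\Psi_I$ and all products $\psi(u_1)\psi'(u_2)$ with $\psi\in\Psi_{I_1}$ and $\psi'\in\Psi_{I_2}$. At a leaf, they are $\Psi_I$ and the indicators of the letters. Put $\rho_I=\alpha_I-h_I$.
>
>    b. If $I$ is internal, draw $z_1\sim Q_{I_1}$ and $z_2\sim Q_{I_2}$. Give its children the targets
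>    $$\alpha_{I_1}(u_1)=(r_I\rho_I)(u_1z_2),\qquad\alpha_{I_2}(u_2)=(r_I\rho_I)(z_1u_2).$$
>
> 2. Append $h_I$ to $\Psi_I$ at every node.
>
> Return the sign of a uniformly random member of the root's list.

**Figure 2** The Split Learner.

By induction, $|\alpha_I|\le(2M)^{\operatorname{depth}(I)}$, as Fit requires, and all features are bounded by $A^2$. Evaluating a target takes only one evaluation of its parent's target. Each $h_I$ is built from letter indicators and earlier list entries, so the hypothesis is an ordinary circuit.

## 7 Correctness of Split

We first introduce operators that appear only in the analysis. For a function $G$ on the infixes at $I$, define
$$\mathcal E_I(G)=\min_c\Big\|G-\sum_{\psi\in\Psi_I}c_\psi\psi\Big\|_{\mu_I}^2+|c|^2 .$$
Let $S_IG=\sum_\psi c_\psi\psi$ for the minimizing vector $c$.

▶ **Lemma 12** (Smoothing). *The maps $G\mapsto c$ and $G\mapsto S_IG$ are linear, with $|c|\le\|G\|_{\mu_I}$ and $\|S_IG\|_{\mu_I}\le\|G\|_{\mu_I}$. Appending a function $h$ with $|h|\le A$ to $\Psi_I$ lowers $\mathcal E_I(G)$ by at least*
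$$\langle h,G-S_IG\rangle_{\mu_I}^2/(2A^2).$$

**Proof.** The minimizer is the unique solution of the linear system $c_\psi=\langle G-S_IG,\psi\rangle$. This gives $\langle G-S_IG,S_IG\rangle=|c|^2$, and so
$$\|G\|^2=\|G-S_IG\|^2+\|S_IG\|^2+2|c|^2.$$
For the last claim, put $X=\langle h,G-S_IG\rangle$. Keep the old coefficients and give $h$ the coefficient $X/(1+\|h\|^2)$. The objective falls by $X^2/(1+\|h\|^2)\ge X^2/(2A^2)$. ◀

▶ **Theorem 13** (Learning a circuit). *Let $K$ be $(\sigma,\varepsilon/(200\ell^2))$-recombinant. Using Membership and Sample queries, Split runs in time*
$$\mathrm{poly}(n,|\Sigma|,1/\varepsilon)\cdot\ell^{O(\log(2/\sigma))}.$$
*It returns a circuit that makes no queries and, with probability at least $3/4$, has error at most $\mathrm{opt}_n+\varepsilon$.*

**Proof.** The running time and circuit size are polynomial in our usual parameters and in $A=\ell^{O(\log(2/\sigma))}$. Features are multiplied only when they read disjoint intervals, so bit lengths obey the same bound.

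Fix a round, and condition on the lists at its start.

*Contexts.* The *siblings above $I$* are the siblings of the non-root nodes on the path from the root to $I$, including the sibling of $I$ itself. They partition the positions outside $I$. On the way to $I$, the Learner draws an independent infix from $Q_J$ for each such sibling $J$. Call these infixes the *context* $z$ of $I$.

Give each node its own random seed for Fit. For fixed seeds, we regard $\alpha_I$, $h_I$ and $\rho_I$ as functions of both the infix and the context, that is, as functions on $\Sigma^\ell$. In this notation,
$$\alpha_{I_1}=\alpha_{I_2}=r_I\rho_I,$$
and the function appended to $\Psi_I$ is $h_I(\cdot,z)$ for a random context $z$.

Let $\omega_I$ be the product of the measures $\mu_J$ over the siblings above $I$. It is pointwise at most the law of the context. Write $\langle\cdot,\cdot\rangle_I$ for the inner product under $\mu_I\otimes\omega_I$. Each operator $S_J$ acts on a function on $\Sigma^\ell$ through the positions in $J$.

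*Smoothed versions of the DFA.* Let $g_I$ be the result of applying to $g$ the operators $S_J$ for all siblings $J$ above $I$ that lie to its left. Thus $g_{I_1}=g_I$ and $g_{I_2}=S_{I_1}g_I$. Let $G_{pq}(u)$ indicate that $u$ leads from state $p$ to state $q$. Then
$$g_I(u,z)=\sum_{p,q}a_p(z)\,G_{pq}(u)\,b_q(z).\tag{7}$$
Here $b_q$ reads the part of $z$ to the right of $I$. The function $a_p$ is obtained by smoothing the indicator that the part to the left of $I$ leads to $p$.

The operators are contractions on separate factors of a product measure, and these indicators have disjoint supports. Therefore
$$\sum_p\|a_p\|_{\omega_I}^2\le1.\tag{8}$$
In particular, $\bar a=\sum_p|a_p|$ satisfies $|g_I(u,z)|\le\bar a(z)$ and $\sum_z\omega_I(z)\bar a(z)\le\sqrt n$.

*Telescoping.* At an internal node, (6) and the identity
$$1=(1-S_{I_1})+(1-S_{I_2})S_{I_1}+S_{I_1}S_{I_2}$$
give
$$\langle\rho_I,g_I\rangle_I=\langle\rho_I,S_{I_1}S_{I_2}g_I\rangle_I+\sum_{J\in\{I_1,I_2\}}\langle\alpha_J,(1-S_J)g_J\rangle_J .$$
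Since $\alpha_J=\rho_J+h_J$, we also have
$$\langle\alpha_J,(1-S_J)g_J\rangle_J=\langle\rho_J,g_J\rangle_J+\langle h_J,(1-S_J)g_J\rangle_J-\langle\rho_J,S_Jg_J\rangle_J .$$
Expanding from the root yields
$$\begin{aligned}\langle f-h_{\rm root},g\rangle_\mu={}&\sum_{J\ne\rm root}\langle h_J,(1-S_J)g_J\rangle_J\\&-\sum_{J\ne\rm root}\langle\rho_J,S_Jg_J\rangle_J+\sum_{I\ \rm internal}\langle\rho_I,S_{I_1}S_{I_2}g_I\rangle_I+\sum_{I\ \rm leaf}\langle\rho_I,g_I\rangle_I .\end{aligned}\tag{9}$$

*The second line is small in every round.* Take one of its fewer than $4\ell$ terms, and fix a context $z$. The residual is paired with a linear combination of the features supplied to Fit. The coefficients do not depend on this round's seeds, and their absolute values sum to at most $(k+|\Sigma|)\bar a(z)$. At a leaf this is immediate. In the other cases there are at most $k^2$ coefficients, and their Euclidean length is at most $\bar a(z)$ by Lemma 12, applied in one or in both variables.

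By Lemma 7, the second line of (9) therefore has expected absolute value at most
$$4\ell(k+|\Sigma|)\sqrt n\,\tau\le\varepsilon/20.$$

*The first line is small on average.* Fix $J$, and put
$$X_{pq}(z)=\langle h_J(\cdot,z),(1-S_J)G_{pq}\rangle_{\mu_J}.$$
By (7), (8) and Cauchy–Schwarz,
$$\langle h_J,(1-S_J)g_J\rangle_J^2\le n\sum_z\omega_J(z)\sum_{p,q}X_{pq}(z)^2 .$$
By Lemma 12, the expectation of the right side is at most $2nA^2$ times the expected decrease of $\sum_{p,q}\mathcal E_J(G_{pq})$ in this round. This potential is nonnegative, and its initial value is $\sum_{p,q}\|G_{pq}\|_{\mu_J}^2\le n$. Averaging over the $k$ rounds therefore gives
$$\mathbb E|\langle h_J,(1-S_J)g_J\rangle_J|\le nA\sqrt{2/k}.$$
There are fewer than $2\ell$ nodes, so the first line contributes at most $3\ell nA/\sqrt k\le\varepsilon/20$.

For a random round we thus have $\mathbb E|\langle f-h_{\rm root},g\rangle_\mu|\le\varepsilon/10$. Fit supplies the other hypothesis of Lemma 6, and the theorem follows. ◀

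### 7.1 A Landscape of Teachers

The following table summarizes the two theorems.

| Teacher | Hypothesis with blank tests | Circuit |
|---|---|---|
| Recombinant with constant $\sigma$ | polynomial | polynomial |
| Recombinant with inverse-polynomial $\sigma$ | polynomial | quasi-polynomial |

The first row includes tables in which at most a third of each row and column is blank. The second includes the examples of Section 3.1 when $s$ and $1/\delta$ are polynomial.

One might hope to obtain a DFA in the time bound of Theorem 11, even a DFA far from minimal. The next result rules this out.

▶ **Proposition 14** (DFA hypotheses). *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no Learner attains the time and error bounds of Theorem 11 while returning a DFA, even when $\mathrm{opt}_n=0$.*

**Proof.** Suppose such a Learner runs in time $(n\ell|\Sigma|/(\sigma\varepsilon))^a$ for an integer $a\ge1$, and put $m=64a$. Take a $c$-colorable graph with vertex set $\Sigma=\{1,\dots,V\}$, where $V$ is large in terms of $m$.

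Let $\ell=m+2$, and consider the words $v_1\cdots v_m\,j\,w$ with $j\le m$. Such a word is positive if $w=v_j$, and negative if $w$ is adjacent to $v_j$. All other words are blank. A DFA with $n=c^mV$ states separates the labels by storing the colors of $v_1,\dots,v_m$.

The density of $K$ is at least $V^{-2}$. With $\varepsilon=1/(2V^2)$, Lemma 3 allows $\sigma=V^{-11}$. The Learner therefore returns a DFA with $W\le(c^mV^{16})^a$ states that errs on at most $V^m/2$ words. At least $V^m/(2W)$ prefixes of length $m$ thus reach a common state and have no misclassified extension.

For each $j$, the $j$th letters of these prefixes form an independent set. Indeed, if $v_j$ and $v'_j$ were adjacent, the suffix $j\,v_j$ would give the two prefixes opposite labels. One of these $m$ independent sets has size at least
$$V/(2W)^{1/m}\ge V/(2c^aV^{1/4}).$$

Since $m$ is constant, we can simulate the Teacher, check the result, and find this set in randomized polynomial time. Repeatedly removing such sets colors the graph with $O(c^aV^{1/4}\log V)$ colors. Try every $c$, and keep the best proper coloring found, including the trivial one.

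If the chromatic number is at most $V^{1/(2a)}$, this uses $O(V^{3/4}\log V)$ colors. Otherwise the trivial coloring is within a factor $V^{1-1/(2a)}$ of optimal. But for every $\gamma>0$, approximating the chromatic number within $V^{1-\gamma}$ is NP-hard [25]. ◀

## 8 Related Work

**Incomplete Teachers.** Grinchtein, Leucker and Piterman [14], Leucker and Neider [18], Moeller et al. [20], and Laumen, Snel and Vaandrager [17] learn minimum separators with the help of solvers. Chen et al. [11] treat regular $L_+$ and $L_-$ using containment queries. These algorithms are exact and cover all word lengths. Ours are approximate and treat one length, so they do not settle the question in [17] about exact learning with Membership and Validity queries.

**Missing and wrong answers.** Angluin and Slonim [4] introduced independent random omissions, and Bshouty and Owshanko [8] learn DFAs in that model with equivalence queries. Angluin, Kriķis, Sloan and Turán [3] allow adversarial omissions, with time polynomial in the length of an encoding of the affected strings. Ron and Rubinfeld [22] learn DFAs under the uniform distribution with independent persistent errors. In our setting the blanks need not be random or concisely describable, and the wrong labels are arbitrary.

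**Low-rank methods.** The nearest algorithmic precedents are tensor-train decomposition [21] and the agnostic learner for matrix product states of Bakshi et al. [5, Theorem 1.5], which sweeps across the cuts and returns a larger model. Cedillo Vayson de Pradenne and Cotler [9] study proper learning and tree networks. For $K=\Sigma^\ell$, our theorems can be viewed as classical counterparts of the result in [5]. Those methods measure error in a tensor-product norm, which the distribution $P$ does not provide. Liu and Moitra [19] learn low-rank distributions from conditional samples, whereas a recombinant $P$ may have exponential rank.

**Borrowed techniques.** The entropy argument in Lemma 4 follows Benjamini, Duminil-Copin, Kozma and Yadin [6]. Lemma 5 combines the passage from sampling to counting of Jerrum, Valiant and Vazirani [15] with a covering argument in the style of Wyner [24]. The truncation in Sweep is a simple form of outlier removal [7]. Graph products were used to prove hardness of learning DFAs by Chalermsook, Laekhanukit and Nanongkai [10], and Proposition 14 uses the same idea.

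## 9 Discussion

For approximate learning on the known words of a fixed length, a Teacher need not know a large or regular set of words. It is enough that the words it knows recombine at a noticeable rate.

The main question we leave open is whether Theorems 11 and 13 can be combined, giving a query-free hypothesis in time polynomial in $1/\sigma$. In Split, the only superpolynomial cost is the growth of the targets down the tree. Sweep avoids that growth, but only by building the pattern of blanks into its features.

Proposition 14 uses a rate that shrinks with the instance, so it leaves room for a Learner that returns a DFA when $\sigma$ is constant. Finally, our polynomials have large degree and we have not implemented either Learner. A first practical step would be to measure crossing rates on real test suites, which takes only samples and blank tests.
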